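\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\bm 1}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[Generalized Pareto copulas with unknown margins]{Testing for a $\delta$-neighborhood of a generalized Pareto copula with unknown margins: the optimal range of dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aulbach and Falk (2013) test whether a copula is close to a generalized Pareto copula by counting, among $n$ observations, the exceedances of the thresholds $1-c/j$. When the margins are unknown, they count in a vanishing fraction of the sample only, and their proof needs the dimension to satisfy $d=o((nc)^{1/4})$. We construct a rank statistic that has their limit distribution under their conditions for \emph{known} margins, provided that $\log d=o(nc)$ and the extremal coefficient stays bounded. Neither subsampling nor smoothness of the copula is needed, and deviations of order $(nc)^{-1/2}$ are detected, as with known margins. The range $\log d=o(nc)$ is optimal: outside it, every test misses some deviation of constant size. We also find the exact range of validity of the original subsample statistic.
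\end{abstract}

\maketitle

\section{Introduction}

Let $\bm X=(X_1,\dots,X_d)$, $d\ge2$, be a random vector (rv) with copula $C$ and continuous marginal distribution functions (df) $F_1,\dots,F_d$. Put $V_t:=1-F_t(X_t)$ and
\[
L(\bm x):=1-C(\one-\bm x)=P(V_t<x_t\text{ for some }t),\qquad \bm x\in[0,1]^d.
\]
A \emph{$D$-norm} is a norm $\norm{\bm x}_D=E(\max_t|x_t|Z_t)$ whose \emph{generator} $\bm Z\ge\bm 0$ satisfies $E(Z_t)=1$ for all $t$. Its \emph{extremal coefficient} is $m_D:=\norm{\one}_D\ge1$. The copula $C$ belongs to a max-domain of attraction if and only if (iff) $L(\bm x)=\norm{\bm x}_D+o(\norm{\bm x})$ as $\bm x\to\bm 0$ for some $D$-norm; see Aulbach, Bayer and Falk (2012). It is a \emph{generalized Pareto copula} (GPC) if the remainder vanishes near $\bm 0$, and it lies in the \emph{$\delta$-neighborhood} of a GPC if the remainder is $O(\norm{\bm x}^{1+\delta})$.

Aulbach and Falk (2013) test the last property from independent copies $\bm X^{(1)},\dots,\bm X^{(n)}$ of $\bm X$. We refer to the numbering of their preprint; see also Aulbach (2015) and Aulbach, Falk and Fuller (2019). Fix $k\ge2$, let $n_j$ be the number of indices $i$ with $\min_tV^{(i)}_t<c/j$, and put
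\[
T_n:=\frac{\sum_{j=1}^k\bigl(jn_j-\frac1k\sum_{l=1}^kl\,n_l\bigr)^2}{\frac1k\sum_{l=1}^kl\,n_l}.
\]
If $C$ is in a $\delta$-neighborhood and $c=c_n$ satisfies
\begin{equation}\label{c}
c\to0,\qquad nc\to\infty,\qquad nc^{1+2\delta}\to0,
\end{equation}
then their Theorem 4.1 gives
\begin{equation}\label{limit}
T_n\to_D\sum_{i=1}^{k-1}\lambda_i\xi_i^2,\qquad \lambda_i=\frac1{4\sin^2(i\pi/(2k))},
\end{equation}
with $\bm\xi=(\xi_1,\dots,\xi_{k-1})$ standard normal.

The counts $n_j$ require the margins. For unknown margins, Aulbach and Falk use empirical quantiles and count in a subsample of size $m$ with $m\log(m)/n\to0$ (Theorem 4.4). The deviations that can be detected then have the larger order $(mc)^{-1/2}$ instead of $(nc)^{-1/2}$. For a process observed at $d\to\infty$ points, their Lemma 6.2 and, through it, their Theorem 6.3 need $m^2\log(m)c/n\to0$ and $d^2=o(mc)$. This forces $d=o((nc)^{1/4})$.

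The general theory of the rank estimator of $\norm\cdot_D$ uses the whole sample, but has other restrictions. Einmahl, de Haan and Li (2006), who test the bivariate extreme value condition, and Einmahl, Krajina and Segers (2012) assume a fixed dimension and a differentiable $D$-norm. Without differentiability the limit need not be Gaussian (B\"ucher, Segers and Volgushev, 2014). Einmahl and Segers (2021) treat processes through their margins of bounded dimension. B\"ucher, Choi, Effertz and Volgushev (2026) linearize the estimator in growing dimension under smoothness conditions. Their error bound contains the term $d/\sqrt{nc}$, so they reach exponentially many components only through low-dimensional margins.

Our main result, Theorem \ref{main}, provides a rank statistic that has the limit \eqref{limit} under \eqref{c} and detects deviations of order $(nc)^{-1/2}$. It holds for arbitrary $D$-norms with bounded $m_D$ whenever
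\[
\log d=o(nc).
\]
By Theorem \ref{lower}, no test can do this in a larger range.

In this range the rank estimator of $m_D$ can have a bias far larger than its standard deviation. We do not remove the bias, but make it the same at all $k$ thresholds. To this end we keep the rank level fixed and raise the threshold by computing ranks in longer blocks. For a GPC, a scaling argument shows that the bias does not depend on the block length. A suitable smoothing of the exceedance indicator carries this over to neighboring copulas, with an error free of $d$.

Several tools are borrowed. Lindeberg's replacement method with a soft maximum was used by Chatterjee (2005) and by Chernozhukov, Chetverikov and Kato (2013). A different smoothing of tail ranks is due to Kiriliouk, Segers and Tafakori (2018). Studentizing by independent groups is classical; see, e.g., Ibragimov and M\"uller (2010). The lower bound uses the second moment method as in Ingster and Suslina (2003).

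Section \ref{sec:ex} introduces a family of copulas from which our counterexamples are drawn, and Section \ref{sec:nb} specifies hypothesis and alternatives. Section \ref{sec:test} determines when the subsample statistic is valid and then develops the new test. Optimality is shown in Section \ref{sec:low}, and Section \ref{sec:grid} deals with processes. All results are asymptotic; we do not study the tuning of the test in finite samples.

\section{A copula with one distorted component}\label{sec:ex}

Choose $s\in\{1,\dots,d\}$ and a measurable function $q:[0,1]\to[\frac14,\frac12]$. Let $\Theta$ be uniform on $(0,1)$. Given $\Theta$, let $B_1,\dots,B_d\in\{0,1\}$ be independent, with $P(B_s=0\mid\Theta)=q(\Theta)$ and $P(B_t=0\mid\Theta)=\frac12$ for $t\ne s$. Denote by $P_{q,s}$ the distribution of the rv with components
\[
X_t:=-(\Theta+B_t).
\]
Its margins are continuous. We write $P_0$ if $q\equiv\frac12$.

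\begin{lemma}\label{ex}
Put $H(u):=\int_0^uq(v)\,dv$ and $\mu:=2\max_{t\ne s}x_t(1-B_t)$. Under $P_{q,s}$,
\begin{equation}\label{Lq}
L(\bm x)=E\bigl(\mu+(x_s-H(\mu))_+\bigr),\qquad \bm x\in[0,\tfrac14]^d.
\end{equation}
For constant $q$ the copula is a GPC with $m_D\le3$. Moreover, every test $\varphi\in[0,1]$ based on $n$ independent observations satisfies
\begin{equation}\label{tv}
\Bigl|\frac1d\sum_{s=1}^dE_{q,s}(\varphi)-E_0(\varphi)\Bigr|\le d^{-1/2}\exp\Bigl(\frac n2\int_0^1(2q(u)-1)^2\,du\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $t\ne s$ we have $V_t=(\Theta+B_t)/2$. Hence $V_t<x_t$ for some $t\ne s$ iff $\Theta<\mu$. Further, $V_s=H(\Theta)$ if $B_s=0$, and $V_s\ge\frac14$ otherwise. As $\mu$ is independent of $(\Theta,B_s)$, we get $P(\Theta\ge\mu,V_s<x_s\mid\mu)=(x_s-H(\mu))_+$, which gives \eqref{Lq}. For constant $q$, this is the $D$-norm generated by $Z_s=(1-B_s)/q$ and $Z_t=2(1-B_t)$, $t\neq s$, and its value at $\one$ is at most $2+1$.

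Let $\Lambda_s$ be the likelihood ratio of $P_{q,s}^n$ with respect to $P_0^n$. Under $P_0^n$, and given the $n$ values of $\Theta$, the $\Lambda_s$ are independent with mean one. They are therefore uncorrelated, and $E_0(\Lambda_s^2)=(1+\int(2q-1)^2)^n$. The Cauchy--Schwarz inequality yields \eqref{tv}.
\end{proof}

\section{$\delta$-neighborhoods in growing dimension}\label{sec:nb}

From now on the dimension, the margins, the copula and the $D$-norm may depend on $n$. We always assume that $k$ is fixed, $c\to0$, $nc\to\infty$, and $m_D\le M$ for a constant $M$. The last condition is automatic in fixed dimension and for the processes of Section \ref{sec:grid}. The hypothesis is that
\begin{equation}\label{dn}\tag{$\delta$-n}
\bigl|L(\bm x)-\norm{\bm x}_D\bigr|\le K\norm{\bm x}_\infty^{1+\delta},\qquad \bm x\in[0,x_0]^d,
\end{equation}
with constants $\delta,K,x_0>0$ that do not depend on $n$. For a fixed copula this is the usual $\delta$-neighborhood.

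We say that the copulas have a \emph{deviation of size $\gamma=\gamma_n\in(0,1]$ and shape $\bm h\in\R^k$} if
\begin{equation}\label{A1}
\sup_{\bm x\in[0,2c]^d}\bigl|L(\bm x)-\norm{\bm x}_D\bigr|=O(c\gamma)
\end{equation}
and if, for every sequence $\bm y=\bm y_n$ with $\norm{\bm y-\one}_\infty\to0$,
\begin{equation}\label{A2}
\frac jc\,L\Bigl(\frac cj\bm y\Bigr)-\norm{\bm y}_D=\gamma\,(h_j+o(1)),\qquad 1\le j\le k.
\end{equation}
A deviation of size $(nc)^{-1/2}$ is called \emph{local}. Conditions \eqref{dn} and \eqref{c} imply a local deviation of shape $\bm 0$.

\begin{exam}[Second order expansion]
Let a fixed copula satisfy $L(s\bm y)=s\norm{\bm y}_D+s^{1+\delta}A(\bm y)+o(s^{1+\delta})$ as $s\downarrow0$, uniformly for $\bm y\in[0,2]^d$. These are the alternatives of Aulbach and Falk (2013, Section 4.1). Being a uniform limit of continuous functions, $A$ is continuous. We thus have a deviation of size $c^\delta$ and shape $h_j=A(\one)j^{-\delta}$. If $nc^{1+2\delta}$ converges, it is a local deviation with a rescaled shape.
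\end{exam}

\begin{exam}[Extreme value copula]\label{evc}
Let $C(\bm u)=\exp(-\norm{\log\bm u}_D)$ in any dimension, with $m_D\to m_*$. Since $-\log(1-x)=x(1+x/2+O(x^2))$ and $D$-norms are monotone, we have a deviation of size $c$ and shape $h_j=m_*(1-m_*)/(2j)$.
\end{exam}

For $\bm y\in\R^k$ put $\nabla\bm y:=(y_{j+1}-y_j)_{1\le j<k}$. Then $\sum_j(y_j-\bar y)^2=Q(\nabla\bm y)$, where
\[
Q(\bm z):=\sum_{i,j=1}^{k-1}\Bigl(\min(i,j)-\frac{ij}k\Bigr)z_iz_j.
\]
This form has the eigenvalues $\lambda_i\ge\frac14$; see the proof of Theorem 4.1 in Aulbach and Falk (2013). So the limit in \eqref{limit} is the distribution of $Q(\bm\xi)$.

The behavior of $T_n$ serves as our benchmark. Under \eqref{A1} and \eqref{A2}, the variables $jn_j$ have means $nc\{m_D+\gamma(h_j+o(1))\}$ and covariances $nc\{m_D\min(i,j)+O(\gamma+c)\}$. Lindeberg's theorem and Chebyshev's inequality give, in every dimension,
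\begin{equation}\label{oracle}
\begin{aligned}
&T_n\to_DQ(\bm\xi+m_*^{-1/2}\nabla\bm h)&&\text{for a local deviation with }m_D\to m_*,\\
&T_n\to\infty\text{ in probability}&&\text{if }nc\gamma^2\to\infty\text{ and }\nabla\bm h\ne\bm 0.
\end{aligned}
\end{equation}

\section{A test based on ranks}\label{sec:test}

\subsection{Counting in a subsample}

Put $\nu_j:=\lfloor nc/j\rfloor$. Let $\hat n_j$ be the number of indices $i\le m$ such that, in some component, $\bm X^{(i)}$ is among the $\nu_j$ largest of all $n$ observations. The statistic $\hat T_n$ of Aulbach and Falk is $T_n$ with $\hat n_j$ in place of $n_j$. The next result weakens their conditions on $m$ and $d$ as far as possible. It also shows why a different statistic is needed.

\begin{prop}\label{sub}
Let $m\le n$, $mc\to\infty$ and $mc^{1+2\delta}\to0$. Then $\hat T_n\to_DQ(\bm\xi)$ holds for all sequences of copulas satisfying \eqref{dn} iff $m\log(d)/n\to0$.
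\end{prop}

\begin{proof}
Suppose $m\log(d)/n\to0$, and choose $\eta$ with $\log(d)/(nc\eta^2)\to0$ and $mc\eta^2\to0$. By Chernoff's bound, with probability tending to one, the $\nu_j$-th smallest of $V_t^{(1)},\dots,V_t^{(n)}$ lies between $(1-\eta)c/j$ and $(1+\eta)c/j$ for every $t$. Then $\hat n_j$ and the corresponding count with known margins differ by at most the number of $i\le m$ with $\min_tV_t^{(i)}$ in this interval. That number has mean $O(mc(\eta+c^\delta))=o(\sqrt{mc})$. Now apply \eqref{oracle} with $m$ in place of $n$, along subsequences on which $m_D$ converges.

For the converse, pass to a subsequence with $m/n\to p$ and $m\log(d)/n\ge2\sigma^2>0$. If $p>0$, take $X_1=\dots=X_d$. The $\hat n_j$ are then hypergeometric, and the $j\hat n_j$ have means $mc+O(1)$ and covariances $mc\{(1-p)\min(i,j)+o(1)\}$. By Fatou's lemma, every limit of $\hat T_n$ has mean at most $(1-p)E(Q(\bm\xi))$.

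If $p=0$, put $d':=\lfloor\exp(\sigma^2n/m)\rfloor$. Then $d'\to\infty$, $\log d'=o(nc)$, and eventually $d'<d$. Let the first $d'$ components follow $P_0$, and put $B_t:=1-B_1$ and $X_t:=-(\Theta+B_t)$ for $t>d'$. This gives a GPC with $m_D=2$. Fix $j$, write $\nu=\nu_j$ and $\omega:=(\nu\log d')^{1/2}$, and order the observations by increasing $\Theta$. With probability tending to one, each $B_t$ vanishes at least $\nu$ times. An observation is then among the $\nu$ largest in component $t$ iff its $B_t$ is zero and fewer than $\nu$ of its predecessors have $B_t=0$. We say that component $t$ catches it.

With probability tending to one, components $1$ and $d$ together catch all positions up to $2\nu-\omega$. Since $\sqrt\nu=o(\omega)$ and $\omega=o(\nu)$, the moderate deviation theorem for the binomial distribution gives
\[
P\bigl(\operatorname{Bin}(\lfloor2\nu+z\omega\rfloor,\tfrac12)<\nu\bigr)=(d')^{-z^2/4+o(1)},\qquad z>0.
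\]
For $z>2$, a union bound shows that with probability tending to one no position beyond $2\nu+z\omega$ is caught. For $z<2$, independence of the first $d'$ bits shows that each position up to $2\nu+z\omega$ is caught with probability tending to one, uniformly. Hence $2\nu+(2+o_P(1))\omega$ observations are caught in total.

Given the unordered sample, the subsample is drawn without replacement. So $j\hat n_j$ has conditional mean $2mc+(2\sigma\sqrt j+o_P(1))\sqrt{mc}$, and the conditional covariances are $2mc\min(i,j)(1+o_P(1))$. The central limit theorem for sampling without replacement yields $\hat T_n\to_DQ\bigl(\bm\xi+\sqrt2\,\sigma\nabla(\sqrt j\,)_{j\le k}\bigr)$. This limit has a larger mean than $Q(\bm\xi)$.
\end{proof}

\subsection{A smooth exceedance score}

Choose an even integer $b=b_n$ and positive numbers $\eta=\eta_n$, $\beta=\beta_n$. Put $r:=bc$ and $w:=\eta r$, and require
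\begin{equation}\label{tune}
b/n\to0,\qquad\eta\to0,\qquad\beta/\eta\to0,\qquad\log(d\,nc)=o(\beta w).
\end{equation}
This is possible whenever $\log d=o(nc)$. With $\varrho:=\log(d\,nc)/(nc)$, one choice is
\begin{equation}\label{choice}
b=2\lceil n\varrho^{1/10}\rceil,\qquad\eta=\varrho^{1/10},\qquad\beta=\varrho^{3/4}.
\end{equation}
For $\bm x\in(-\infty,\infty]^d$ put $W(\bm x):=\sum_te^{\beta(r-x_t)}$ and
\[
\psi(\bm x):=\frac1{\beta w}\log\frac{1+e^{\beta w}W(\bm x)}{1+W(\bm x)}=1-\frac1w\int_0^w\frac{du}{1+e^{\beta u}W(\bm x)}.
\]
This is a smooth version of the indicator of $\{\min_tx_t<r\}$. Part (iii) below is the reason for this choice. It involves only probabilities that are values of the copula, and its bound does not depend on $d$.

\begin{lemma}\label{score}
Let $\beta\le1/3$.
\begin{enumerate}
\item[(i)] Put $\rho_t:=r+wU+\beta^{-1}\log(\zeta_0/\zeta_t)$, where $U$ is uniform on $(0,1)$, the variables $\zeta_0,\dots,\zeta_d$ are standard exponential, and all are independent. Then $\psi(\bm x)=P(x_t<\rho_t\text{ for some }t)$, and
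\[
P\bigl(\bm\rho\notin[r-w,r+2w]^d\bigr)\le2de^{-\beta w}.
\]
\item[(ii)] Put $\dot\psi:=\sum_t|\partial\psi/\partial x_t|$. Then $|\psi(\bm x+\bm v)-\psi(\bm x)|\le3\dot\psi(\bm x)$ for $\norm{\bm v}_\infty\le1$. Moreover $w\dot\psi\le1$, and $w\dot\psi(\bm x)\le de^{-\beta w}$ if $\min_tx_t\notin(r-w,r+2w)$.
\item[(iii)] Let $\bm B,\bm B'$ be rv in $\{0,1\}^d$ with $E(\bm B)=E(\bm B')$ and
\[
\bigl|P(B_t=0,\ t\in I)-P(B'_t=0,\ t\in I)\bigr|\le\kappa,\qquad I\subset\{1,\dots,d\}.
\]
Then $|E\psi(\bm x+\bm B)-E\psi(\bm x+\bm B')|\le3\kappa\beta/w$ for every $\bm x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=W(\bm x)$.

(i) We have $P(\bm\rho\le\bm x\mid U,\zeta_0)=\exp(-\zeta_0e^{\beta wU}W)$, and integration gives $1-\psi(\bm x)$. The bound follows from $P(|\log(\zeta_0/\zeta_t)|>z)\le2e^{-z}$.

(ii) We have
\[
\Bigl|\frac{\partial\psi}{\partial x_t}(\bm x)\Bigr|=\frac\beta w\int_0^w\frac{e^{\beta(u+r-x_t)}}{(1+e^{\beta u}W)^2}\,du.
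\]
A shift of $\bm x$ by at most one in each component changes this by a factor of at most $e^{3\beta}\le3$, which proves the first claim. Summation over $t$ gives
\[
w\dot\psi(\bm x)=\frac1{1+W}-\frac1{1+e^{\beta w}W}\le\min\bigl(1,e^{\beta w}W,W^{-1}\bigr),
\]
and the other claims follow.

(iii) We may assume $W>0$. Put $\theta:=e^\beta-1<1$, $\pi_t:=e^{\beta(r-x_t)}/W$ and $s(\bm B):=\sum_t\pi_t(1-B_t)\in[0,1]$. Then $W(\bm x+\bm B)=e^{-\beta}W\cdot(1+\theta s(\bm B))$. With $q_u:=e^{\beta(u-1)}W/(1+e^{\beta(u-1)}W)$ we obtain
\[
\frac1{1+e^{\beta u}W(\bm x+\bm B)}=(1-q_u)\sum_{i=0}^\infty\bigl(-\theta q_us(\bm B)\bigr)^i.
\]
The terms $i=0,1$ have the same mean for $\bm B$ and $\bm B'$. For $i\ge2$,
\[
E\bigl(s(\bm B)^i\bigr)=\sum_{t_1,\dots,t_i}\pi_{t_1}\cdots\pi_{t_i}P(B_{t_1}=\dots=B_{t_i}=0)
\]
differs from $E(s(\bm B')^i)$ by at most $\kappa$. Since $dq_u/du=\beta q_u(1-q_u)$, the difference in question is at most
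\[
\frac{\kappa\theta^2}{(1-\theta)w}\int_0^wq_u(1-q_u)\,du\le\frac{\kappa\theta^2}{(1-\theta)\beta w}\le\frac{3\kappa\beta}w.\qedhere
\]
\end{proof}

\subsection{The case of the whole sample}

Divide the sample into $g:=\lfloor n/(k!\,b)\rfloor\to\infty$ consecutive \emph{groups} of length $k!\,b$; only $o(n)$ observations are left over. For each $j\le k$, divide every group into consecutive \emph{blocks} of length $jb$. Let $R_t^{(i,j)}$ be the number of observations in the block of length $jb$ containing $i$ whose $t$-th component exceeds $X_t^{(i)}$. The rank level $r$ in such a block corresponds to the threshold $1-c/j$.

Fix $\eps\in(0,1]$. For $l=1,\dots,g$ put
\[
Y_{l,j}:=j\sum_{i\text{ in group }l}\bigl(1+(-1)^i\eps\bigr)\,\psi\bigl(\bm R^{(i,j)}\bigr),\qquad\bm\Delta_l:=\nabla(Y_{l,1},\dots,Y_{l,k}).
\]
Thus $\sum_lY_{l,j}$ replaces $jn_j$. The alternating weights keep the covariance matrix from degenerating, as it otherwise would, e.g., under complete dependence. With $\bar{\bm\Delta}$ the average of the $\bm\Delta_l$, our test statistic is
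\[
\tilde T_n:=Q\Bigl(\hat{\bm\Gamma}^{-1/2}\sum_{l=1}^g\bm\Delta_l\Bigr),\qquad\hat{\bm\Gamma}:=\bm I_{k-1}+\sum_{l=1}^g(\bm\Delta_l-\bar{\bm\Delta})(\bm\Delta_l-\bar{\bm\Delta})^\top.
\]
It depends on the ranks only.

In the following preparations and in Lemmas \ref{mean}--\ref{var} we assume \eqref{tune} and a deviation of size $\gamma\ge(nc)^{-1/2}$ and shape $\bm h$, and we take $n$ large. A sequence is \emph{negligible} if it is $O((d\,nc)^{-p})$ for every $p$. By \eqref{tune}, $e^{-\kappa\beta w}$ and $e^{-\kappa\eta^2r}$ are negligible for each fixed $\kappa>0$, and $1/\beta\le w\le r\le nc$.

Fix $j$, and put $a:=jb$ and $c_\pm:=(1\pm4\eta)c/j$. Condition \eqref{A1} gives
\begin{equation}\label{shell}
L(2c\one)=O(c),\qquad L(c_+\one)-L(c_-\one)=O(c(\eta+\gamma)).
\end{equation}
For a sample $S$ of points in $(0,\infty]^d$, and with $\bm\rho$ from Lemma \ref{score} independent of $S$, put
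\[
N_t(y):=\#\{\bm v\in S:v_t\le y\},\quad\tau_t(S):=\inf\{y\ge0:N_t(y)\ge\rho_t\},\quad\bar\tau_t:=\min(\tau_t,2c).
\]
For finite $y\geq0$ we have $N_t(y)<\rho_t$ iff $y<\tau_t$. Call $S$ \emph{typical} if $N_t(c_-)\le r-2w$ and $N_t(c_+)\ge r+3w$ for all $t$.

Suppose that $S$ consists of $a$ or $a-1$ independent points with $P(v_t\le y)=y$ for $y\le2c$. Then $E(N_t(c_\pm))=r\pm4w+O(1)$. By Chernoff's bound, $S$ is typical except with negligible probability. Together with Lemma \ref{score}(i), this shows that
\begin{equation}\label{box}
P\bigl(\bm\tau(S)\notin[c_-,c_+]^d\bigr)\text{ is negligible}.
\end{equation}

It is convenient to truncate the ranks. Put $\bar R_t^{(i,j)}:=R_t^{(i,j)}$ if $V_t^{(i)}<2c$, and $\bar R_t^{(i,j)}:=\infty$ otherwise. Write $\psi_{ij}:=\psi(\bar{\bm R}^{(i,j)})$. If $S$ consists of the $\bm V^{(i)}$ of one block, then Lemma \ref{score}(i) gives
\[
\sum_{i\text{ in the block}}E\bigl|\psi(\bm R^{(i,j)})-\psi_{ij}\bigr|\le\sum_{t=1}^dE\bigl((|\rho_t|+1)1_{\{N_t(2c)<\rho_t\}}\bigr).
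\]
This is negligible by the Cauchy--Schwarz inequality, $E(\rho_t^2)=O(r^2)$ and \eqref{box}. There are at most $n/b\le nc$ blocks for each $j$. Truncation therefore changes the $\bm\Delta_l$ by vectors whose lengths sum to $o_P(1)$. This affects none of the estimates for $\sum_l\bm\Delta_l$ and $\hat{\bm\Gamma}$ below, and \emph{in all proofs we compute $\bm\Delta_l$ from the $\psi_{ij}$.}

The first lemma shows that the bias cancels.

\begin{lemma}\label{mean}
There are numbers $\vartheta_n$, not depending on $j$, such that
\[
jb\,E(\psi_{1j})=\vartheta_n+r\gamma\,(h_j+o(1)),\qquad1\le j\le k.
\]
\end{lemma}

\begin{proof}
Let $S$ consist of $\bm V^{(2)},\dots,\bm V^{(a)}$. Then $\bar R_t^{(1,j)}<\rho_t$ iff $V_t^{(1)}<\bar\tau_t(S)$. Lemma \ref{score}(i), \eqref{box}, \eqref{A1} and \eqref{A2} imply
\begin{equation}\label{s1}
aE(\psi_{1j})=aE\,L(\bar{\bm\tau}(S))=aE\norm{\bar{\bm\tau}(S)}_D+r\gamma\,(h_j+o(1)).
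\end{equation}

Next we replace $S$ by a sample with an exactly homogeneous tail. We may take the generator $\bm Z$ bounded by $M$: reweight its distribution by $\norm{\bm Z}_\infty/m_D$ and pass to $m_D\bm Z/\norm{\bm Z}_\infty$. As in Buishand, de Haan and Zhou (2008), put $V_t^0:=\Theta/Z_t$, with $\Theta$ uniform on $(0,1)$ and independent of $\bm Z$. Since $2cM<1$,
\[
P(V_t^0<x_t\text{ for some }t)=\norm{\bm x}_D,\qquad\bm x\in[0,2c]^d.
\]
Put $\bar N_t(\bm y):=N_t(y_t)$ if $y_t<2c$, and $\bar N_t(\bm y):=\infty$ otherwise. For any sample $S$, Fubini's theorem gives
\[
E\bigl(\norm{\bar{\bm\tau}(S)}_D\mid S\bigr)=\int\psi(\bar{\bm N}(\bm y))\,P(\bm V^0\in d\bm y).
\]
The integrand vanishes unless $\min_ty_t<2c$, which has probability at most $2cM$.

Fix $\bm y$. A point $\bm v$ of the sample contributes to $\bar{\bm N}(\bm y)$ the vector with entries $B_t=1_{\{v_t\le y_t<2c\}}$. For $\bm v=\bm V$ and $\bm v=\bm V^0$, these vectors have equal means. By \eqref{A1} they satisfy the condition of Lemma \ref{score}(iii) with $\kappa=O(c\gamma)$, uniformly in $\bm y$. Replace the points of $S$ one at a time by independent copies of $\bm V^0$, conditioning at each step on the other points. For the resulting sample $S^0$ we get
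\begin{equation}\label{s2}
a\bigl|E\norm{\bar{\bm\tau}(S)}_D-E\norm{\bar{\bm\tau}(S^0)}_D\bigr|\le a^2\cdot2cM\cdot O\Bigl(\frac{c\gamma\beta}w\Bigr)=O\Bigl(r\gamma\frac\beta\eta\Bigr)=o(r\gamma).
\end{equation}

Finally we rescale. Put $\vartheta_n:=bE\norm{\bar{\bm\tau}(S')}_D$, where $S'$ consists of $b-1$ independent copies of $\bm V^0$. For $j=1$ the proof is complete. For $j\ge2$, let $\Theta^*$ be the $b$-th smallest of the $a-1$ values of $\Theta$ underlying $S^0$, so that $E(\Theta^*)=b/a$. The $b-1$ points with a smaller value form a sample $\Theta^*S'$, with $S'$ distributed as above and independent of $\Theta^*$. All components of the remaining points are at least $\Theta^*/M>2c\Theta^*$. Hence $\bar{\bm\tau}(S^0)=\Theta^*\bar{\bm\tau}(S')$ whenever $\bm\tau(S')\le2c\one$, and
\[
\bigl|aE\norm{\bar{\bm\tau}(S^0)}_D-\vartheta_n\bigr|\le2acM\,P\bigl(\bm\tau(S')\not\le2c\one\bigr).
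\]
This is negligible by \eqref{box} with $j=1$. Combine it with \eqref{s1} and \eqref{s2}.
\end{proof}

The second lemma shows that the fluctuations do not grow with the dimension.

\begin{lemma}\label{four}
We have $E\norm{\bm\Delta_1-E(\bm\Delta_1)}_2^4=O\bigl(r^2(1+\gamma/\eta)^4\bigr)$.
\end{lemma}

\begin{proof}
A group contains a bounded number of blocks, so it suffices to consider
\[
Y:=\sum_{i\le a}(1+(-1)^i\eps)(\psi_{ij}-E\psi_{ij}).
\]
Let $Y^{(i)}$ be obtained by replacing $\bm V^{(i)}$ with an independent copy. Put $\mathcal V:=\sum_iE((Y-Y^{(i)})^2\mid S)$, where $S$ is the original block. The Efron--Stein inequality reads $\Var(f)\le\sum_iE(f-f^{(i)})_+^2$. Following Boucheron et al.\ (2005), we apply it to both $Y$ and $Y^2$. Since $(y^2-z^2)_+\le2|y||y-z|$, this gives
\[
E(Y^2)\le E(\mathcal V),\qquad\Var(Y^2)\le4E(Y^2\mathcal V)\le\tfrac12E(Y^4)+8E(\mathcal V^2).
\]
Thus $E(Y^4)\le18E(\mathcal V^2)$.

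If neither $\bm V^{(i)}$ nor its replacement has a component below $2c$, then $Y^{(i)}=Y$. In any case the $i$-th score changes by at most one, the finite truncated ranks of the other observations change by at most one, and their infinite ones stay infinite. Put $\Lambda:=\sum_{i\le a}\dot\psi(\bar{\bm R}^{(i,j)})$, and let $J$ be the number of $i\le a$ with $\min_tV_t^{(i)}<2c$. Lemma \ref{score}(ii) yields
\[
\mathcal V\le(2+6\Lambda)^2\bigl(J+E(J)\bigr).
\]

Let $J'$ be the number of $i\le a$ with $\min_tV_t^{(i)}\in[c_-,c_+]$. If $S$ is typical, every other index satisfies $\min_t\bar R_t^{(i,j)}\notin(r-w,r+2w)$. Indices not counted by $J$ do not contribute to $\Lambda$. Lemma \ref{score}(ii) therefore gives
\[
w\Lambda\le J'+J\bigl(de^{-\beta w}+1_{\{S\text{ not typical}\}}\bigr).
\]
By \eqref{shell}, $J$ and $J'$ are binomial with means $O(r)$ and $O(r(\eta+\gamma))$. For fixed $p$, the $L_p$-norm of a binomial variable with mean $\mu$ is $O(1+\mu)$. Hence $J$ and $\Lambda$ have $L_p$-norms $O(r)$ and $O(1+\gamma/\eta)$, and H\"older's inequality completes the proof.
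\end{proof}

\begin{lemma}\label{var}
For a local deviation, let $\bm\Gamma_n$ be the covariance matrix of $(k!\,r)^{-1/2}\bm\Delta_1$. Its eigenvalues lie between $\eps^2m_D-o(1)$ and $K_0+o(1)$, where $K_0$ depends only on $k$ and $M$.
\end{lemma}

\begin{proof}
Here $\gamma^2/\eta^2\le1/(\eta^2r)\to0$. The bounds \eqref{shell} thus eventually hold with constants depending only on $M$, and the proof of Lemma \ref{four} gives the upper bound.

For a unit vector $\bm z\in\R^{k-1}$ put
\[
f(y):=\bm z^\top\nabla\bigl(j1_{\{y<c/j\}}\bigr)_{j\le k},\qquad u_i:=\bm z^\top\nabla(j\psi_{ij})_{j\le k}.
\]
Then $\int_0^\infty f^2=c$ and $\Var f(\min_tV_t)=c(m_D+o(1))$. The representation leading to \eqref{s1}, together with \eqref{shell} and \eqref{box}, shows that
\begin{equation}\label{ind}
E\bigl|\psi_{1j}-1_{\{\min_tV_t^{(1)}<c/j\}}\bigr|\le L(c_+\one)-L(c_-\one)+o\bigl(L(2c\one)\bigr)=o(c).
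\end{equation}
Consequently $E(u_2-u_1)^2=2c(m_D+o(1))$, uniformly in $\bm z$.

As $b$ is even, the observations $2i-1$ and $2i$ always share a block. Interchanging them interchanges their scores and leaves all other scores unchanged. Given the unordered pairs, the sums $u_{2i}+u_{2i-1}$ are therefore fixed, while the differences $u_{2i}-u_{2i-1}$ have fixed moduli and independent fair signs. It follows that
\[
\Var(\bm z^\top\bm\Delta_1)\ge\eps^2\,\frac{k!\,b}2\,E(u_2-u_1)^2=k!\,r\,\bigl(\eps^2m_D+o(1)\bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Suppose that the margins are continuous, $m_D\le M$, $c\to0$, $nc\to\infty$ and $\log d=o(nc)$. Choose $b,\eta,\beta$ according to \eqref{tune}.
\begin{enumerate}
\item[(i)] If \eqref{dn} holds and $nc^{1+2\delta}\to0$, then
\[
\tilde T_n\to_D\sum_{i=1}^{k-1}\lambda_i\xi_i^2.
\]
\item[(ii)] For a local deviation of shape $\bm h$ we have $\tilde T_n\to_DQ(\bm\xi+\bm\Gamma^{-1/2}\nabla\bm h)$ along every subsequence on which the bounded sequence $\bm\Gamma_n$ converges to some $\bm\Gamma$. The eigenvalues of $\bm\Gamma$ lie in $[\eps^2,K_0]$.
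\item[(iii)] For a deviation of size $\gamma$ and shape $\bm h$ with $nc\gamma^2\to\infty$ and $\nabla\bm h\ne\bm 0$, we have $\tilde T_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{rem}
Since the copula may vary with $n$, the convergence in (i) is uniform over all copulas satisfying \eqref{dn} with given $\delta,K,x_0,M$. For GPCs, i.e.\ $K=0$, the condition $nc^{1+2\delta}\to0$ is not needed. Parts (ii) and (iii) match the benchmark \eqref{oracle}, up to a bounded factor in the length of the shift.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\bm\Delta:=\sum_l\bm\Delta_l$ and note that $g\,k!\,r\sim nc$. The weights in a group sum to $k!\,b$, so Lemma \ref{mean} gives
\begin{equation}\label{drift}
E(\bm\Delta)=nc\gamma\,(\nabla\bm h+o(1)).
\end{equation}

For a local deviation, the $g$ rv $(k!\,r)^{-1/2}\bm\Delta_l$ are independent and identically distributed. By Lemma \ref{four} their fourth central moments are bounded. If $\bm\Gamma_n\to\bm\Gamma$, Lyapunov's theorem and Chebyshev's inequality yield
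\[
(nc)^{-1/2}\bm\Delta\to_DN(\nabla\bm h,\bm\Gamma),\qquad(nc)^{-1}\hat{\bm\Gamma}\to\bm\Gamma\quad\text{in probability}.
\]
By Lemma \ref{var}, $\bm\Gamma$ is invertible, and (ii) follows. In (i) we have a local deviation of shape $\bm 0$. Every subsequence then has a further subsequence along which $\tilde T_n\to_DQ(\bm\xi)$, which proves (i).

For (iii), put $v_n:=nc(1+\gamma/\eta)^2$. Lemma \ref{four} implies that $\norm{\bm\Delta-E(\bm\Delta)}_2^2$ and $\operatorname{tr}\hat{\bm\Gamma}$ are $O_P(v_n)$. Moreover,
\[
(nc\gamma)^2/v_n\ge\tfrac14\,nc\min(\gamma,\eta)^2\to\infty.
\]
Now \eqref{drift} shows that $\tilde T_n\ge\norm{\bm\Delta}_2^2/(4\operatorname{tr}\hat{\bm\Gamma})\to\infty$ in probability.
\end{proof}

\subsection{The case of a fixed dimension}

Rank estimators of tail dependence can be more accurate than those using the true margins; see B\"ucher (2014). This effect survives both the blocking and the lack of smoothness. For fixed $d$, the choice \eqref{choice} satisfies the additional condition below.

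\begin{prop}\label{fixed}
In Theorem \ref{main}(ii), let $d$ be fixed and $\beta^2r\to0$. Then the eigenvalues of $\bm\Gamma_n$ are at most $m_D(d-m_D+\eps^2)+o(1)$.
\end{prop}

In particular, let $d=k=2$, $m_D\to m_*>1$ and $\eps^2<m_*-1$. Then $\tilde T_n$ has a strictly larger limiting power than $T_n$ against every local deviation with $\nabla\bm h\ne0$, although it does not use the margins.

\begin{proof}
Let $S$ be a block of length $a=jb$. Put
\[
\alpha(\bm x):=\#\{\bm v\in S:v_t\le x_t\text{ for some }t\}-aL(\bm x),\qquad\alpha_t(y):=N_t(y)-ay.
\]
For a VC class with envelope $F$, the expected supremum of the centered sums is $O((aE F^2)^{1/2})$; see van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). Apply this to the increments of $\alpha$ on $[c_-,c_+]^d$ and of $\alpha_t$ on $[c_-,c_+]$, with $F$ the indicator that some $v_t\in[c_-,c_+]$. All these increments are then uniformly $O_P(\sqrt{\eta r})$.

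By Lemma \ref{score}(i), the sum of the untruncated scores in $S$ is the mean over $\bm\rho$ of $\#\{\bm v\in S:v_t\le\tau_t\text{ for some }t\}$. This count is at most $\sum_t(|\rho_t|+1)$, so values $\bm\rho\notin[r-w,r+2w]^d$ contribute a negligible amount. Uniformly over the other values, $N_t(\tau_t)=\lceil\rho_t\rceil$ gives $a\tau_t=\rho_t-\alpha_t(c/j)+o_P(\sqrt r)$. Using \eqref{A1} and $r\gamma=o(\sqrt r)$, we obtain
\[
\sum_{i\le a}\psi_{ij}=\alpha\Bigl(\frac cj\one\Bigr)+G\bigl((\alpha_t(c/j))_{t\le d}\bigr)+o_P(\sqrt r),\qquad G(\bm v):=E\max_t\bigl((\rho_t-v_t)Z_t\bigr),
\]
with the bounded generator $\bm Z$ independent of $\bm\rho$.

Let $t^*$ maximize $\rho_tZ_t$, and put $p_t:=E(Z_t1_{\{t^*=t\}})$. The gradient of $G$ at $\bm 0$ is $-\bm p$, and $\sum_tp_t=E(Z_{t^*})=m_D+o(1)$. Given $U$ and $\zeta_0$, the $\rho_t$ are independent Gumbel variables with scale $1/\beta$. So $\bm\rho$ and $\bm\rho-\bm v$ have total variation distance $O(\beta\norm{\bm v}_1)$, and the gradients of $G$ at $\bm 0$ and $\bm v$ differ by this order. Hence
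\[
G(\bm v)=G(\bm 0)-\bm p^\top\bm v+O(\beta\norm{\bm v}_1^2),
\]
and at $v_t=\alpha_t(c/j)$ the remainder is $O_P(\beta r)=o_P(\sqrt r)$.

In the alternating part of $Y_{1,j}$ we may replace the scores by the indicators in \eqref{ind}. By the pairing argument of Lemma \ref{var}, the error has second moment $o(r)$. With $f$ as in that proof, $\bm z^\top\bm\Delta_1$ thus equals a constant plus
\[
\sum_{i\le k!b}\Bigl(\phi(\bm V^{(i)})+(-1)^i\eps f\bigl(\min_tV_t^{(i)}\bigr)\Bigr)+o_P(\sqrt r),\qquad\phi(\bm v):=f(\min_tv_t)-\sum_tp_tf(v_t).
\]
Both $\bm z^\top\bm\Delta_1$ and this sum have fourth central moments $O(r^2)$. By uniform integrability,
\[
\bm z^\top\bm\Gamma_n\bm z\le c^{-1}E\phi^2(\bm V)+\eps^2m_D+o(1).
\]

Inclusion--exclusion and \eqref{A1} give $E\phi^2(\bm V)=E\phi^2(\bm V^0)+o(c)$. Outside an event of probability at most $kc\,E(\max_tZ_t-Z_{t^*})=o(c)$, we have $\phi(\bm V^0)=\sum_t(1_{\{t^*=t\}}-p_t)f(\Theta/Z_t)$. By the Cauchy--Schwarz inequality and integration over $\Theta$, the second moment of this sum is at most
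\[
cd\sum_tE\bigl(Z_t(1_{\{t^*=t\}}-p_t)^2\bigr)=cd\sum_tp_t(1-p_t)\le c\bigl(m_D(d-m_D)+o(1)\bigr).\qedhere
\]
\end{proof}

\section{Optimality of the range of dimensions}\label{sec:low}

The next result concerns arbitrary tests, not only rank tests. It covers deviations of constant size $\gamma=1$.

\begin{theorem}\label{lower}
Suppose that $\log d\ge\kappa\,nc$ for some $\kappa>0$. Then there is a shape $\bm h$ with $\nabla\bm h\ne\bm 0$ and the following property. For every sequence $\gamma\in(0,1]$ and all tests $\varphi_n$, there are distributions $P_n$ with continuous margins whose copulas have a deviation of size $\gamma$ and shape $\bm h$, with $M=3$, such that
\[
\limsup_{n\to\infty}\bigl(E_{P_n}(\varphi_n)-E_0(\varphi_n)\bigr)\le0.
\]
Here $E_0$ refers to the distribution $P_0$ of Section \ref{sec:ex}, whose copula is a GPC.
\end{theorem}

\begin{proof}
Put $\alpha:=\min(1/8,\sqrt\kappa/12)$ and
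\[
q(u):=\frac12-\alpha\Bigl(1+\frac{\gamma u}{4c}\Bigr)1_{[0,4c]}(u).
\]
Then $\int(2q-1)^2\le64\alpha^2c\le\kappa c/2$, so the bound in \eqref{tv} tends to zero. Hence there are indices $s=s_n$ with $E_{q,s}(\varphi_n)\le E_0(\varphi_n)+o(1)$. Put $P_n:=P_{q,s}$.

Let $\norm\cdot_D$ be the $D$-norm that Lemma \ref{ex} assigns to $s$ and the constant function $\frac12-\alpha$. For $\bm x\in[0,2c]^d$ we have $\mu\le4c$ and
\[
H(\mu)=\Bigl(\frac12-\alpha\Bigr)\mu-\frac{\alpha\gamma\mu^2}{8c}.
\]
By \eqref{Lq}, $0\le L(\bm x)-\norm{\bm x}_D\le2\alpha c\gamma$, which is \eqref{A1}. Now let $\bm x=(c/j)\bm y$ with $\norm{\bm y-\one}_\infty\to0$. Eventually $x_s>(\frac12-\alpha)\mu$ holds surely, and so
\[
L(\bm x)-\norm{\bm x}_D=\frac{\alpha\gamma}{8c}E(\mu^2)=\frac{\alpha\gamma c}{2j^2}(1+o(1)),
\]
because $d\to\infty$. This is \eqref{A2} with $h_j=\alpha/(2j)$.
\end{proof}

Theorem \ref{lower} also applies along subsequences. With Theorem \ref{main} it gives the following dichotomy under \eqref{c}. \emph{With unknown margins, there is a test that has a given asymptotic level in $(0,1)$ under \eqref{dn} and is consistent against all deviations with $nc\gamma^2\to\infty$ and $\nabla\bm h\ne\bm 0$ iff $\log d=o(nc)$.} By \eqref{oracle}, there is no such restriction when the margins are known.

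\begin{rem}
It would not suffice to require \eqref{A2} at $\bm y=\one$ only. Let $d\to\infty$ and take $q(u)=\frac12-\frac{\gamma u}{16c}1_{[0,4c]}(u)$. The computation above, with the $D$-norm of $P_0$, gives \eqref{A1}, and it gives \eqref{A2} at $\bm y=\one$ with $h_j=1/(8j)$. By \eqref{tv}, no test detects these alternatives for all $s$ if $nc\gamma^2\le\frac12\log d$.
\end{rem}

\section{Processes observed on a grid}\label{sec:grid}

Let $(X_t)_{t\in[0,1]}$ have continuous sample paths and continuous marginal df $F_t$, and put $U_t:=F_t(X_t)$. Let $\norm f_D=E(\sup_t|f(t)|Z_t)$ be a functional $D$-norm with a bounded continuous generator. The hypothesis of Aulbach and Falk (2013, Section 6) is that
\begin{equation}\label{proc}
P\bigl(U_t\le1+sf(t),\ t\in[0,1]\bigr)=1-s\norm f_D+O(s^{1+\delta}),\qquad s\downarrow0,
\end{equation}
uniformly over all $f:[0,1]\to[-1,0]$ with finitely many discontinuities.

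\begin{theorem}
Suppose \eqref{proc} and \eqref{c}. Compute $\tilde T_n$, tuned according to \eqref{tune}, from $n$ independent copies of the process observed on any deterministic grid of $d_n\geq2$ points with $\log d_n=o(nc)$. Then
\[
\tilde T_n\to_D\sum_{i=1}^{k-1}\lambda_i\xi_i^2.
\]
\end{theorem}

\begin{proof}
Apply \eqref{proc} to functions that vanish off the grid. The projections then satisfy \eqref{dn} with constants that do not depend on the grid, and with $M=\norm{1_{[0,1]}}_D$. Theorem \ref{main}(i) applies.
\end{proof}

The statements on power carry over in the same way. For instance, let the process be max-stable with $\norm{1_{[0,1]}}_D>1$, and let the mesh of the grid tend to zero. By Example \ref{evc} and Theorem \ref{main}(iii), the test detects that the tail is not exactly generalized Pareto as soon as $nc^3\to\infty$. This is the same condition as for known margins.

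\end{document}
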